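# A short proof of the nonexistence of residual variate generation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P=\lambda\varphi+(1-\lambda)Q$, where $\lambda\in(0,1)$ is known and $\varphi$ is a known distribution with a density. Henderson and Glynn proved that no terminating algorithm converts independent variates from $P$ into an exact variate from $Q$ for all $Q$ with a density, or even for all $Q$ equivalent to $\varphi$. We prove both statements at once in a few lines, without likelihood ratios or a sequence of densities, by running the algorithm on $\varphi$ itself. The same argument shows that an almost surely terminating algorithm exists for all $Q$ equivalent to a given distribution $\eta$ only in the known case where $\eta$ and $\varphi$ are mutually singular.

*Keywords:* Random variate generation; Minorization; Regenerative simulation

## 1. Introduction

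Suppose that you observe independent random variables $X_1,X_2,\ldots$, each drawn from $N(0,1)$ with probability $1/2$ and from $N(\theta,1)$ otherwise. You are told neither the real number $\theta$ nor which component produced each observation. Can you stop after finitely many observations and return a variate whose distribution is exactly $N(\theta,1)$?

This is an instance of a problem that Henderson and Glynn [2] met in regenerative simulation: remove a known component $\lambda\varphi$ from a distribution that is available only through sampling. Their Theorems 1 and 2 say that this is impossible over two natural classes of distributions when $\lambda\in(0,1)$ and $\varphi$ has a density. The theorems have separate proofs, both based on a change of measure up to a stopping time. The second proof also uses a sequence of densities that is monotone on each cell of a partition, together with dominated convergence.

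We replace both proofs with one observation. With probability $\lambda^n$, the first $n$ inputs all come from the component $\varphi$. So any output that the algorithm can produce in $n$ steps from $\varphi$ keeps a fixed positive probability whatever the other component may be, and this is incompatible with exactness.

The ingredients have precedents. The closest is the last step in the proof of Theorem 2 of [2], which discards the unknown component from the numerator of a likelihood ratio. Bounding an output probability below by the contribution of a finite run is the standard way to obtain the necessary condition of Keane and O'Brien [4] for Bernoulli factories; see, for example, Lemma 3.3 of [7]. Jacob and Thiery [3, proof of Theorem 2.1] use the coin-tossing coupling behind inequality (2) below to rule out certain nonnegative unbiased estimators. Our contribution is to apply that coupling with $\varphi$ as the reference input, which removes the rest of the apparatus in [2], and to determine the exact scope of the second theorem there. No result from these papers is used in our proofs.

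Section 2 recalls the simulation background and is not needed later. Section 3 contains the definitions and proofs. Section 4 compares the available arguments and answers the opening question.

## 2. Residual variates in regenerative simulation

Suppose that the $m$-step transition kernel of a Markov chain satisfies $P^m(x,\cdot)\geq\lambda\varphi(\cdot)$ for all $x$ in some set, where $\lambda\in(0,1)$. For such $x$ there is a probability distribution $Q(x,\cdot)$ with

$$P^m(x,\cdot)=\lambda\varphi(\cdot)+(1-\lambda)Q(x,\cdot).$$

The splitting construction of [1,6] makes the transition from $x$ by drawing from $\varphi$ with probability $\lambda$, and from $Q(x,\cdot)$ otherwise. A draw from $\varphi$ does not depend on $x$, and so marks a regeneration.

In a discrete-event simulation one can sample $P^m(x,\cdot)$ by running the model, but one seldom has a formula for it. Henderson and Glynn [2] therefore asked whether sampling access suffices to draw from $Q(x,\cdot)$. The state $x$ is fixed in this question, so we drop it from the notation.

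## 3. Two nonexistence proofs

We use the model of [2]. Fix $\lambda\in(0,1)$ and a probability measure $\varphi$ on $\mathbb R$. Let $\mathscr P_0$ be the class of probability measures $P\geq\lambda\varphi$, where inequalities between measures are to hold on every Borel set. Each $P\in\mathscr P_0$ can be written as

$$P=\lambda\varphi+(1-\lambda)Q \tag{1}$$

for a unique probability measure $Q$, its *residual*. For a probability measure $\eta$ on $\mathbb R$, put

$$\mathscr P_1=\{P\in\mathscr P_0: P\text{ has a Lebesgue density}\},$$

$$\mathscr P_2(\eta)=\{P\in\mathscr P_0: Q\text{ is equivalent to }\eta\},$$

where equivalent measures are those with the same null sets.

Let $(X_i,U_i)$, $i\geq1$, be the coordinates of $(\mathbb R\times[0,1])^{\mathbb N}$, and let $\mathscr F_n$ be generated by the first $n$ pairs. For any distribution $P$ on $\mathbb R$, let $\mathbb P_P$ be the product measure under which each $X_i$ has distribution $P$ and each $U_i$ is uniform.

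A *scheme* is a pair $(Z,T)$ consisting of a stopping time $T$ for $(\mathscr F_n)$ and a real $\mathscr F_T$-measurable output $Z$. Thus $\{Z\in A,\,T\leq n\}\in\mathscr F_n$ for every Borel set $A$. The scheme is *exact* on a subclass of $\mathscr P_0$ if, for every $P$ in that subclass,

$$\mathbb P_P(T<\infty)=1\quad\text{and}\quad\mathbb P_P(Z\in\cdot)=Q(\cdot).$$

We need one elementary fact. If $P$ and $R$ are probability measures and $P\geq bR$ for some $b\in(0,1)$, then

$$\mathbb P_P(E)\geq b^n\,\mathbb P_R(E)\qquad\text{for all }E\in\mathscr F_n. \tag{2}$$

To see this, generate each $X_i$ by tossing an independent coin with probability $b$ of heads, drawing from $R$ on heads and from $(P-bR)/(1-b)$ on tails. The first $n$ tosses are all heads with probability $b^n$, and given this, $E$ has probability $\mathbb P_R(E)$.

Our first theorem contains Theorem 1 of [2], and also Theorem 2 of [2] with the choice $\eta=\varphi$ made in its proof.

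**Theorem 1.** *Let $\lambda\in(0,1)$ and suppose that $\varphi$ is not a point mass. Then no scheme is exact on $\mathscr P_2(\varphi)$. In particular, if $\varphi$ has a density, then no scheme is exact on the larger class $\mathscr P_1$.*

**Proof.** Suppose that $(Z,T)$ is exact on $\mathscr P_2(\varphi)$, and choose a Borel set $A$ with $0<\varphi(A)<1$. The distribution $\varphi$ is its own residual, so it belongs to the class and $\mathbb P_\varphi(Z\in A,\,T<\infty)=\varphi(A)>0$. Hence there is an $n\geq1$ with

$$\varepsilon:=\lambda^n\,\mathbb P_\varphi(Z\in A,\,T\leq n)>0.$$

Every $P\in\mathscr P_2(\varphi)$ satisfies $P\geq\lambda\varphi$, so by (2) its residual satisfies

$$Q(A)\geq\mathbb P_P(Z\in A,\,T\leq n)\geq\varepsilon. \tag{3}$$

But $Q=\varepsilon\varphi+(1-\varepsilon)\varphi(\cdot\mid A^c)$ is equivalent to $\varphi$ and has $Q(A)=\varepsilon\varphi(A)<\varepsilon$, a contradiction. $\square$

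This recovers everything established by the two proofs in [2]. The *statement* of Theorem 2 of [2], however, leaves $\eta$ unspecified. It cannot hold for every $\eta$, since Section 4 of [2] gives a rejection scheme for residuals that are supported away from $\varphi$. We now show that singularity is the only exception. The argument is the same, except that $\varphi$ may lie outside the class, so another reference input is needed.

**Theorem 2.** *Let $\lambda\in(0,1)$, let $\varphi$ have no atoms (as is the case if it has a density), and let $\eta$ be any probability measure on $\mathbb R$. A scheme that is exact on $\mathscr P_2(\eta)$ exists if and only if $\eta$ and $\varphi$ are mutually singular.*

**Proof.** Suppose that $\eta$ and $\varphi$ are not mutually singular, and let $f=\mathrm d\varphi/\mathrm d(\varphi+\eta)$. Since $\varphi(f=0)=0$, we must have $\eta(f>0)>0$. So for some $c\in(0,1)$ the set $B=\{f\geq c\}$ has $\eta(B)>0$, and $c\,\eta(\cdot\cap B)\leq\varphi$. In particular, $\eta$ has no atoms in $B$, so there is a Borel set $A\subseteq B$ with

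$$0<\eta(A)<1\quad\text{and}\quad c\,\eta(\cdot\cap A)\leq\varphi. \tag{4}$$

Suppose that $(Z,T)$ is exact on $\mathscr P_2(\eta)$. Put $R=\lambda\varphi+(1-\lambda)\eta$ and $b=\lambda(1-\lambda)c$. Exactness at $R$ gives an $n\geq1$ with

$$\varepsilon:=b^n\,\mathbb P_R(Z\in A,\,T\leq n)>0.$$

Let $Q=\varepsilon\eta+(1-\varepsilon)\eta(\cdot\mid A^c)$, and define $P\in\mathscr P_2(\eta)$ by (1). Since $Q\geq\eta(\cdot\cap A^c)$, (4) gives $c\eta\leq\varphi+Q$. Also $c\varphi\leq\varphi+Q$, so $cR\leq\varphi+Q$, and therefore

$$P\geq\lambda(1-\lambda)(\varphi+Q)\geq bR.$$

Now (2) gives $Q(A)\geq\mathbb P_P(Z\in A,\,T\leq n)\geq\varepsilon$, whereas $Q(A)=\varepsilon\eta(A)<\varepsilon$. So no exact scheme exists.

Conversely, suppose that $\varphi(S)=0$ and $\eta(S)=1$ for some Borel set $S$. As in Section 4 of [2], let $T$ be the first $n$ with $X_n\in S$, and let $Z=X_T$ (with $Z=0$ if $T=\infty$). Every $P\in\mathscr P_2(\eta)$ satisfies $P(\cdot\cap S)=(1-\lambda)Q$. Thus $T$ is geometric with success probability $1-\lambda$, and $Z$ has distribution $P(\cdot\mid S)=Q$. $\square$

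**Remark 1.** We have read the term "finite-valued" in [2] as almost surely finite, as the rejection example there requires. Nonexistence under this reading implies nonexistence when $T$ must be finite on every input sequence.

Under that stricter reading, the proof of Theorem 1 rules out every $\eta$ that is not a point mass, whatever $\varphi$ may be. Choose $A$ with $0<\eta(A)<1$. Since $\mathbb P_\varphi(T<\infty)=1$, after interchanging $A$ and $A^c$ if necessary we have $\varepsilon=\lambda^n\mathbb P_\varphi(Z\in A,\,T\leq n)>0$ for some $n$. Exactness and (2) then give (3) throughout $\mathscr P_2(\eta)$, and $Q=\varepsilon\eta+(1-\varepsilon)\eta(\cdot\mid A^c)$ violates it. If $\eta$ is a point mass, a constant output is exact. So under either reading, we have proved Theorem 2 of [2] for every $\eta$ for which it is true.

## 4. Discussion

Why does the proof of Theorem 1 need so little? The proofs in [2] compare two inputs that both have general residuals. The ratio of their densities varies with the observation, and must be carried along the sample path up to time $T$. When the reference input is $\varphi$, the required comparison is just the hypothesis $P\geq\lambda\varphi$, and the ratio is replaced by the constant $\lambda^n$. Densities then play no role, nor does the real line. The proof applies on any measurable space containing a measurable set $A$ with $0<\varphi(A)<1$.

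One could instead reach Theorem 1 through Bernoulli factories. One would convert coin tosses into variates from $\varphi(\cdot\mid A)$ and $\varphi(\cdot\mid A^c)$, compute the success probability of the coin $I(Z\in A)$, and show that it violates the polynomial lower bound of [4]. That route needs both the reduction and a proof of the polynomial bound, and the latter already contains a finite-run estimate like (2).

The direct proof also shows what prior information a simulation method must have. If a scheme is exact on any subclass of $\mathscr P_0$ containing $\varphi$, then by (2) every residual of that subclass dominates the measure

$$\lambda^n\,\mathbb P_\varphi(Z\in\cdot\,,\,T\leq n),$$

which is nonzero for large $n$. The residuals must therefore satisfy a common minorization of their own, which common null sets do not provide. The positive results of Lee, Doucet and Łatuszyński [5, Section 3.2] fit this picture. There $\varphi$ is a point mass at a state $a$, and one knows that $P(\{a\})\geq\beta>\lambda$. Every residual then gives $a$ mass at least $(\beta-\lambda)/(1-\lambda)$.

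Finally, consider the question in the introduction, where $\lambda=1/2$, $\varphi=N(0,1)$ and $Q=N(\theta,1)$. The value $\theta=0$ gives $P=\varphi$. If a scheme were exact for all real $\theta$, then the argument leading to (3), with $A=(-\infty,0]$, would give an $\varepsilon>0$ such that

$$\Phi(-\theta)\geq\varepsilon\qquad\text{for all }\theta\in\mathbb R,$$

where $\Phi$ is the standard normal distribution function. This fails for large $\theta$. So the answer is no, even though the residual is known up to a single parameter.
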